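# Multilevel Wavelet Deblurring with Limited Information Transfer: The Worst Case Convergence Exponent Is Four

Claude

*Autonomous unpublished manuscript*

**Abstract** Multilevel proximal algorithms are often faster than FISTA on $\ell_1$ wavelet deblurring, but their general guarantees are no better. We ask how much any choice of coarse models can gain. A multigrid cycle exports $O(S)$ finite precision numbers from each $S\times S$ square of the image. We impose only this restriction and leave all arithmetic free. For the Haar transform with a fixed number of levels and the binomial blur of even order $p\ge 6$, we prove that every such algorithm has worst case error per pixel at least $k^{-4-18/(p-4)}$ after $k$ iterations. This holds up to logarithmic factors, for $k$ up to about $N^{1/2-2/p}$, where $N$ is the number of pixels. In particular, no such algorithm has a linear rate that is uniform in the resolution. Conversely, for every finitely supported blur we construct a two level algorithm that meets the restriction up to logarithmic factors and has rate $O(1/k^4)$. Its arithmetic cost is not controlled. Thus, in this model and in the worst case over blurs, the best convergence exponent is four.

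**Keywords** Composite convex optimization · Multigrid · Image restoration · Lower complexity bounds

## 1 Introduction

Multigrid methods are valued because, on elliptic problems, each cycle reduces the error by a factor that does not depend on the resolution. Parpas, Luong, Rueckert and Rustem [23] brought coarse corrections to non-smooth composite optimization. Their algorithm, MISTA, outperformed ISTA and FISTA [5] on image deblurring with an $\ell_1$ wavelet penalty. They aimed at a linear rate, asked for an accelerated version, and suggested transfer operators that adapt to the data.

Accelerated multilevel algorithms now exist [2,15,20], and the approach continues to be developed for imaging [1,12,26]. The general rates proved in this literature match those of single level methods. For a graph Laplacian with bound constraints, a recursive algorithm does achieve nearly linear time [8]. This leaves a basic question about the deblurring problem of [23]. Are better coarse models all that is needed for multigrid efficiency, and if not, what rate is possible?

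We answer this question in terms of information transfer. Whatever its smoother and coarse models, a cycle passes on a number of values from each square of the image that is proportional to the side of the square. We consider all algorithms with this property, assuming words of finite length. We allow randomization and unlimited computation. There are two results.

* For binomial blurs of even order $p\ge6$ and Haar wavelets of fixed depth, no such algorithm has a worst case rate better than $k^{-4-18/(p-4)}$, up to logarithms (Theorem 2 and Corollary 1). Reaching a polynomially small error can take about $N^{1/2-2/p}$ iterations. About $N^{1/2}$ iterations would suffice to transmit the entire image.
* For every finitely supported blur, the rate $O(1/k^4)$ is attainable with logarithmic overhead in the information transferred (Theorem 1). This shows that the exponent in the lower bound is sharp as $p\to\infty$. It is not a bound on running time.

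The lower bound needs no complexity assumption. The blur, the wavelet basis and the regularization parameter are fixed, and only the bounded observed image varies. The non-smooth term allows that image to encode dense matrices, which no coarse model can summarize.

Counting the information that crosses a cut goes back to Thompson [25], and was applied to pyramid architectures in [22]. Encoding general equations in a structured problem is in the spirit of Kyng and Zhang [19]. A sharp rate requires an encoding that loses almost nothing in either area or conditioning, and this is the purpose of Section 4.2.

As a tool we also need a communication bound for linear systems, a subject studied in [3,11,27,28]. The closest published bounds that we know concern exact or very precise solutions [11,28], one way communication [9], restricted iterations [3], or matrix–vector queries [7,10]. We need polynomial accuracy and unrestricted interaction, so we prove the required statement in Section 4.1.

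**Outline** Section 2 defines the problem and the class of algorithms. Section 3 constructs the algorithm with rate $O(1/k^4)$. Section 4 proves the lower bound, and Section 5 discusses what remains open.

## 2 Image Restoration and Multilevel Algorithms

### 2.1 Notation and Problem Description

Images have $N=n^2$ pixels, where $n$ is a large power of two. The fine model is

$$\min_x\ \Big\{F(x)\triangleq\|Ax-b\|^2+\mu\|Wx\|_1\Big\}.\tag{1}$$

Here $\mu>0$, and $W$ is the orthonormal two dimensional Haar transform with a fixed number $J\ge1$ of levels. It acts separately on *Haar blocks* of $2^J\times2^J$ pixels. The operator $A$ is convolution with a fixed kernel of radius $r$, with zero or reflexive boundary conditions. The data satisfy $\|b\|_\infty\le B$ for a constant $B$.

The *binomial blur* of even order $p$ has the centered kernel $4^{-p}\binom pi\binom pj$, $0\le i,j\le p$. It is the standard discrete Gaussian of size $(p+1)\times(p+1)$.

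The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Distances between pixels are in the maximum norm. Constants $c,C$ may depend on the kernel, $J$, $\mu$ and $B$, but never on the resolution.

### 2.2 The Traffic of an Algorithm

**Definition 1** Let $S$ be a power of two with $2^J\le S\le n$, and divide the image into $S\times S$ squares. In a *protocol at scale $S$*, each square has an agent who knows $b$ on that square. The agents share random coins and write bits on a public board. The board and the coins determine who writes next. At the end each agent outputs the restored image $\hat x$ on its own square. The *traffic* is the largest number of bits that any one agent can write.

The board plays the role of the coarse levels. Anything computed from it is free and is available everywhere. Computation inside a square is also free.

Consider a multilevel algorithm that visits the grid of spacing $2^j$ at most $\gamma^j$ times per iteration. Suppose that each visit consists of a bounded number of global sums and of operations with bounded stencils. These operations may be nonlinear and may depend on the data. A visit with $2^j\le S$ exports $O(S/2^j)$ words from a square, and all coarser levels can be run on the board. Hence, at every scale, $k$ iterations have traffic at most

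$$\Gamma kS^\alpha .\tag{2}$$

For V-cycles $\alpha=1$, and $\Gamma$ is a constant times the word length. For W-cycles $\alpha=1$, with an extra logarithm in $\Gamma$. For $\gamma=3$ we have $\alpha=\log_23$.

Thus (2) covers ISTA, FISTA, and MISTA with a bounded number of coarse and line search steps per iteration. It also covers semi-coarsening, banded line solves, and data dependent transfer operators with bounded stencils. It does not cover the exact solution of a nonlinear coarse model that retains a fixed fraction of the pixels.

**Remark** If the $\ell_1$ term is replaced by $\lambda\|x\|^2$, with $\lambda\ge N^{-C}$, then a total traffic of $O(S\log N)$ gives any polynomial accuracy. The solution is linear in $b$, and the contribution of one square to the rest of the image lies in a fixed subspace of dimension $O(S)$. Ill conditioning alone therefore cannot explain the lower bound below.

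## 3 A Two Level Algorithm with Rate $O(1/k^4)$

We use Güler's accelerated proximal point method [13] with growing steps, solving its subproblems inexactly as in [21]. Iteration $t$ requires an approximation of

$$x^+=\arg\min_x\ F(x)+\tfrac\lambda2\|x-y\|^2,\qquad \tfrac1{16t^2}\le\lambda\le1.\tag{3}$$

Throughout this section $t\le n$ and $\|y\|\le N^2$.

### 3.1 Information transfer between levels

The first lemma is a form of the decay of sensitivity that underlies overlapping decomposition methods [24].

**Lemma 1** *There is a multiple $D=O(\log N)$ of $2^J$, independent of $t$, with the following property. Some $\tilde x$ with $\|\tilde x-x^+\|\le N^{-20}$ has, at each pixel, a value that depends only on $b$ and $y$ within distance $tD$.*

*Proof* The smooth part of (3) has condition number $O(t^2)$. FISTA with constant momentum, started at zero, converges linearly with factor $1-c/t$ [4, Theorem 10.42]. It reaches the stated accuracy in $O(t\log N)$ steps. Each step moves information by a bounded distance. □

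Let $\Omega_t$ be the union of the inner margins of width $tD$ of all the squares, with $\Omega_t=\emptyset$ for $t\le0$. The *rim* consists of the pixels outside $\Omega_t$ that are within distance $2r$ of it. Our restriction operator keeps the coordinates in $\Omega_t$. By Lemma 1, each agent can compute $\tilde x$ on its own pixels outside $\Omega_t$ without communication.

### 3.2 Coarse model construction

The coarse model is (3), minimized over the pixels in $\Omega_t$ with all other pixels fixed at $\tilde x$. Since $\Omega_t$ is a union of Haar blocks, its minimizer depends only on

$$y\text{ on }\Omega_t,\qquad b\text{ on }\Omega_t\text{ and the rim},\qquad \tilde x\text{ on the rim}.\tag{4}$$

**Lemma 2** *Suppose that each number in (4) is known to within $N^{-21}$. Then the minimizer of the resulting coarse model is within $O(N^{-19})$ of the restriction of $x^+$ to $\Omega_t$.*

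*Proof* With exact data and with $x^+$ on the rim, the minimizer is the restriction of $x^+$. The errors change only the linear term of the model, by a vector of norm $O(N^{-20})$. The model is $\lambda$-strongly convex, and $1/\lambda\le16N$. □

### 3.3 Algorithm Description

Put $a_t=t^4-(t-1)^4$, $\theta_t=a_t/t^4$ and $\lambda_t=t^4/a_t^2$. Since $t^3\le a_t\le4t^3$, the value $\lambda_t$ is in the range required by (3).

**Algorithm 1** Set $x_0=v_0=0$. For $t=1,2,\dots$:

1. Set $y_t=(1-\theta_t)x_{t-1}+\theta_tv_{t-1}$, and consider (3) with $y=y_t$ and $\lambda=\lambda_t$.
2. Set $x_t=\tilde x$ outside $\Omega_t$.
3. Write on the board rounded values of those numbers in (4) that are not yet public.
4. On $\Omega_t$, let $x_t$ be the minimizer of the coarse model.
5. Set $v_t=\big(x_t-(1-\theta_t)x_{t-1}\big)/\theta_t$.

**Theorem 1** *For every finitely supported blur and every scale $S$, each of the first $n$ iterations of Algorithm 1 has traffic $O(S\log^2N)$. For $1\le k\le n$ and every $x$ with $\|x\|\le N^2$, which includes every minimizer of (1),*

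$$F(x_k)-F(x)\le\frac{\|x\|^2+1}{2k^4}.$$

*Proof* Suppose inductively that the earlier iterates have norm at most $N^2$. By strong convexity, for every $z$,

$$F(x^+)+\tfrac{\lambda_t}2\|x^+-z\|^2\le F(z)+\tfrac{\lambda_t}2\|y_t-z\|^2.$$

Taking $z=0$ shows that $\|x^+\|=O(N^2)$. By Lemmas 1 and 2, replacing $x^+$ by $x_t$ adds an error $O(N^{-17})$ when $\|z\|\le N^2$.

Take $z=(1-\theta_t)x_{t-1}+\theta_tx$. Then $y_t-z=\theta_t(v_{t-1}-x)$ and $x_t-z=\theta_t(v_t-x)$. Convexity and $t^4\lambda_t\theta_t^2=1$ give

$$t^4\big(F(x_t)-F(x)\big)+\tfrac12\|v_t-x\|^2\le(t-1)^4\big(F(x_{t-1})-F(x)\big)+\tfrac12\|v_{t-1}-x\|^2+O(N^{-15}).$$

Summing proves the rate. With $x=0$ it also gives $\|v_t\|^2\le2t^4B^2N+1\le N^4$. The points $x_t$ and $y_{t+1}$ are convex combinations of the $v_j$, so the induction continues. A minimizer has norm at most $F(0)/\mu\le N^2$.

The vector $y_t$ is a fixed combination of $x_{t-1}$ and $x_{t-2}$, so it is already public on $\Omega_{t-2}$. Step 3 therefore concerns only $\Omega_t\setminus\Omega_{t-2}$ and the rim. These contain $O(SD)$ pixels per square, and each number takes $O(\log N)$ bits. □

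## 4 Global convergence rate analysis

We now show that the exponent in Theorem 1 cannot be increased.

**Theorem 2** *Let $A$ be the binomial blur of even order $p\ge6$, and fix $J\ge1$ and $\mu>0$. There are constants $B$ and $C$ such that the following holds for $S\ge C$ and $n\ge S\log^CS$. For every randomized protocol at scale $S$ with traffic at most*

$$S^{2-4/p}/\log^CS,$$

*there are images $b$ and $x^\circ$ with $\|b\|_\infty\le B$ and $\|x^\circ\|_\infty\le1$ such that*

$$\mathbb E\,F(\hat x)-F(x^\circ)\ge\frac{N}{S^{4+2/p}\log^CS}.$$

*One can take $B=1$ if $\mu$ is small enough in terms of $p$ and $J$.*

**Corollary 1** *In the setting of Theorem 2, suppose that an algorithm satisfies (2) at every scale, with $\Gamma\ge1$ and $1\le\alpha<2-4/p$. If $\Gamma k\le n^{2-\alpha-4/p}/\log^Cn$, then for some such $b$ and $x^\circ$,*

$$\frac{\mathbb E\,F(x_k)-F(x^\circ)}N\ge\frac{c}{(\Gamma k)^{a}\log^C(2\Gamma k)},\qquad a=\frac{4p+2}{(2-\alpha)p-4}.$$

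*For $\alpha=1$ the exponent is $a=4+18/(p-4)$. If the iterates depend on the scale, the bound holds for at least one scale.*

*Proof* Apply Theorem 2 with the smallest power of two $S\ge C$ such that $\Gamma kS^\alpha\le S^{2-4/p}/\log^CS$. □

Since $\|x^\circ\|^2\le N$, this bound and Theorem 1 have the same normalization. Also $F(0)-\min F\le B^2N$. Suppose that an algorithm with $\alpha=1$, started at zero, reduces the objective gap by a factor $\sigma$ per iteration for all data. Taking the largest admissible $k$ gives

$$1-\sigma\le\Gamma N^{-1/2+2/p}\log^CN.$$

So, whatever linear rate MISTA or a variant satisfying (2) has on a fixed image, that rate cannot be uniform in the resolution when $\Gamma$ is polylogarithmic.

The proof of Theorem 2 has three parts. We exhibit a linear system that requires much communication, show that an observed image can encode linear equations, and then combine the two.

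### 4.1 A linear system that requires much communication

Let $m$ be large, $q=\lceil\log^4m\rceil$ and $\zeta=(1-1/m)^{1/2}$. Let $2q$ agents hold independent, uniformly distributed $m\times m$ unitary matrices $M_1,\dots,M_{2q}$. Put

$$U=M_q\cdots M_1,\qquad V=M_{2q}\cdots M_{q+1},\qquad G=\begin{pmatrix}0&V\\U&0\end{pmatrix},$$

and fix a unit vector $e\in\mathbb C^{2m}$.

**Proposition 1** *If the agents write at most $m^2/\log^9m$ bits in total, and $\hat y$ is determined by the board and the coins, then*

$$\mathbb P\Big(\|(I-\zeta G)\hat y-e\|^2\ge\tfrac1{20m}\Big)\ge0.9 .$$

We may fix the coins. The proof adapts the restoring argument of query-to-communication lifting [14]: during the protocol we disclose parts of the matrices so that the remaining parts look random. The use of a contraction to match moments, in Lemma 3, is familiar from the study of unitary designs [6].

Put $L=\lceil\log^2m\rceil$, and let $\kappa>0$ be a small absolute constant. A quantity is *negligible* if it is $m^{-\omega(1)}$, uniformly over histories.

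At each time there are known subspaces $E_0,\dots,E_q$, of a common dimension $d\le\kappa m$, such that $M_jE_{j-1}=E_j$ and $M_j$ is known on $E_{j-1}$. Initially $d=0$. We write $U=\bar U+U'$, where $\bar U$ is the known part and $U'$ maps $E_0^\perp$ onto $E_q^\perp$. The factors of $V$ have their own subspaces.

Every observation will be a function of one matrix and the earlier history. The matrices therefore remain conditionally independent. The *reference law* of $M_j$ is the uniform law given its known part.

A law of $M_j$ is *flat* if

$$\mathbb E\,\big\|\mathbb E[M_jv\mid M_jX]\big\|\le\tfrac12\tag{5}$$

for every orthonormal frame $(X,v)$ in $E_{j-1}^\perp$ in which $X$ has $2L$ columns. The reference law is flat.

**Lemma 3** *Suppose that the laws of $M_1,\dots,M_q$ are flat. Consider a polynomial of degree at most $2L$ in the entries of $U'$ and their conjugates, whose coefficients have absolute sum $m^{O(L)}$. Its expectation differs negligibly from its expectation under the uniform law.*

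*Proof* Let $\phi$ be a smooth function of an orthonormal frame $X$ with $2L$ columns. Let $[\phi]$ be the largest absolute derivative of $\phi$ when one column is rotated towards a unit vector $v$ orthogonal to all the columns.

The corresponding derivative of $X\mapsto\mathbb E\phi(M_jX)$ is the expectation of a real linear function of $M_jv$, and this function is determined by $M_jX$. By (5), averaging over $M_j$ multiplies $[\phi]$ by at most $1/2$. It also preserves the uniform average of $\phi$.

Any two frames are joined by $4L$ quarter turns, passing through a frame orthogonal to both. Hence $\mathbb E\phi(U'X)$ is within $2\pi L2^{-q}[\phi]$ of the uniform average. A monomial of degree at most $2L$ is a function of at most $2L$ columns and has $[\phi]\le2L$. Finally, $m^{O(L)}2^{-q}$ is negligible. □

Let $\bar G$ be formed from $\bar U$ and $\bar V$. Put $\bar R=(I-\zeta\bar G)^{-1}$, so that $\|\bar R\|\le2m$. Let $P_+=I-\bar G^*\bar G$ and $P_-=I-\bar G\bar G^*$ be the projections onto the undisclosed input and output spaces. Direct multiplication gives

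$$H\triangleq\bar R+\bar R^*-I=\bar R^*\Big(P_++\frac{I-P_+}m\Big)\bar R=\bar R\Big(P_-+\frac{I-P_-}m\Big)\bar R^*\succeq0.\tag{6}$$

Let $R^+$ be the resolvent formed in the same way from the whole of $U$ and from $\bar V$.

**Lemma 4** *Suppose that the factors of $U$ have flat laws. Then, conditionally on the history and up to negligible additive errors, $\mathbb ER^+=\bar R$ and*

$$\mathbb E\|(R^+-\bar R)e\|^2\le\frac{4L^3}m(\operatorname{tr}H)\,e^*He,\qquad \mathbb E|e^*(R^+-\bar R)e|^2\le\frac{4L^3}m(e^*He)^2 .$$

*The same holds with the roles of $U$ and $V$ exchanged.*

*Proof* Let $G'$ have the single nonzero block $U'$, and put $\Theta=(G'^*G')\bar R(G'G'^*)$. The resolvent identity gives

$$R^+-\bar R=\sum_{j=0}^{L-1}\zeta^{j+1}\bar RG'(\Theta G')^j\bar R+\zeta^{L+1}R^+G'(\Theta G')^L\bar R.\tag{7}$$

We first bound the remainder. If $f$ is orthogonal to the range of $\bar G$ and $y=\bar Rf$, then $\|y\|^2=\|f\|^2+\zeta^2\|(I-P_+)y\|^2$. Thus $\|P_+y\|\le\|f\|$, and $\|\Theta\|\le1$. Moreover, the upper right block of $\bar R=I+\zeta\bar G\bar R$ factors through $\bar V$, so $\operatorname{rank}\Theta\le\kappa m$.

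Let $\Pi_1$ and $\Pi_2$ project onto the ranges of $\Theta$ and $\Theta^*$, and put $Y=\Pi_2G'\Pi_1$. Then $\|(\Theta G')^L\|^2\le\operatorname{tr}(YY^*)^{L-1}$. Under the uniform law, $\|Y\|\le1/2$ except with probability $e^{-cm}$. For small $\kappa$, this follows from concentration on the sphere and a $1/4$-net of size at most $9^{2\kappa m}$. The expected trace is therefore negligible, and by Lemma 3 it remains so under the actual law. The remainder in (7) has negligible mean square.

By Lemma 3, we may now compute the first two moments of the sum in (7) under the uniform law. Its mean is zero, because that law is invariant under multiplication by a phase.

Put $w=G'^*G'\bar Re$ and $v_j=G'(\Theta G')^jw$. Then $\|v_j\|^2\le\|w\|^2\le e^*He$ by (6). Expose $G'$ successively on the Gram–Schmidt orthonormalization of $w,\Theta v_0,\Theta v_1,\dots$, inserting any new direction when a dependence occurs. The images $\varphi_0,\dots,\varphi_{L-1}$ are orthonormal, and their span contains $v_0,\dots,v_{L-1}$. Each is conditionally uniform on the unit sphere of a space of dimension at least $m/2$. Hence, for any fixed matrix $Z$,

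$$\mathbb E\|Zv_j\|^2\le\|w\|^2\sum_i\mathbb E\|Z\varphi_i\|^2\le\frac{2L}m\|w\|^2\|Z\|_F^2 .$$

Take $Z=\bar RP_-$ or $Z=e^*\bar RP_-$. By (6), $\|Z\|_F^2$ is at most $\operatorname{tr}H$ or $e^*He$ respectively. Summing the $L$ terms costs a factor $L^2$, and adding the remainder costs a factor two. □

Divide the transcript into $T=O(m/\log^9m)$ *epochs* of $\beta=\lfloor m/16\rfloor$ bits, padding it if necessary. We say that an *overflow* occurs, and we stop, if a disclosed dimension exceeds $\kappa m$.

**Lemma 5** *Before each epoch one can insert two restoration steps, the first disclosing information only about the factors of $U$ and the second only about those of $V$, with the following properties. Until an overflow, all laws are flat before and after every restoration, and after the last epoch. An overflow has probability $O(TL/m)$.*

*Proof* For each possible content of the next epoch, consider the set of values of $M_j$ consistent with it. List these sets, together with the whole unitary group, for each of the $q$ factors being restored.

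A restoration consists of *phases*. In a phase, we look for a listed set of positive probability such that conditioning on it gives a law that is not flat. We disclose whether $M_j$ belongs to the first such set, and repeat as long as the answer is no. If no such set remains, the restoration ends.

If the answer is yes, the phase is *successful*. We choose a frame $(X,v)$ that violates (5) and disclose $M_j(X,v)$. We then disclose its successive images, and the preimages of $(X,v)$, under the other factors. This increases $d$ by $2L+1$, and a new phase begins. The left side of (5) is a supremum of continuous functions of the frame, so the frame can be chosen from a countable dense set. All choices are thus measurable.

When a restoration ends, every listed set of positive probability gives a flat law. The next epoch conditions each matrix on a listed set. This proves the flatness claim.

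Let $\Psi\ge0$ be the sum of the relative entropies of the current laws with respect to their reference laws. Initially $\Psi=0$. A discrete observation increases $\mathbb E\Psi$ by its conditional entropy. An epoch has $2^\beta$ outcomes. The questions in a phase have at most $q(2^\beta+1)+1\le e^\beta$ outcomes, because the outcome is determined by the first yes. So each epoch and each phase adds at most $\beta$.

By the chain rule, disclosing the image or preimage of a known frame decreases $\mathbb E\Psi$ by the relative entropy of what is disclosed. A uniform unit vector $\varphi\in\mathbb C^h$ satisfies $\mathbb E\exp(\operatorname{Re}\langle a,\varphi\rangle)\le\exp(\|a\|^2/4h)$. By the variational formula for entropy, a law on this sphere with mean $\bar\varphi$ has relative entropy at least $h\|\bar\varphi\|^2$. Apply this to $M_jv$ given $M_jX$, with $h\ge m/2$. A violation of (5) then yields a decrease of at least $m/8$.

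If $s$ is the expected number of successful phases, we obtain

$$0\le\beta T+\beta(s+2T)-ms/8 .$$

Hence $s\le3T$. An overflow needs more than $\kappa m/(2L+1)$ successful phases, and Markov's inequality completes the proof. □

*Proof of Proposition 1* We also stop if, after a restoration, $e^*He>2$ or $\operatorname{tr}H>200m$. For restoration $i$ let

$$\Delta_i=\mathbb E[R^+\mid\text{history after it}]-\mathbb E[R^+\mid\text{history before it}],$$

where $R^+$ uses the whole of the product being restored. After stopping put $\Delta_i=0$. Then $Z_i=I+\sum_{j\le i}\Delta_j$ is a martingale.

By Lemmas 4 and 5, $Z_i$ differs negligibly from the current $\bar R$ unless an overflow has occurred. After an overflow it differs negligibly from a conditional mean of $R^+$, and (6) applies to $R^+$ too. So $1+\operatorname{tr}(Z_i+Z_i^*-I)$ is a nonnegative martingale with initial value $2m+1$. The maximal inequality shows that $\operatorname{tr}H$ exceeds $200m$ with probability at most $0.02$.

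Lemma 4 and the orthogonality of martingale increments give

$$\mathbb E|e^*Z_{2T}e-1|^2=O(TL^3/m)=o(1),\qquad\mathbb E\|Z_{2T}e\|^2=O(TL^3)=o(m).$$

By Doob's and Markov's inequalities, with probability at least $0.95$ we never stop, and at the end $e^*He\ge3/4$ and $\|\bar Re\|^2\le m/4$. By (6), it follows that $\|P_+\bar Re\|^2\ge1/2$.

Condition on such a history. It determines $\hat y$ and $a=(I-\zeta\bar G)\hat y-e$. We have $\bar Re=\hat y-\bar Ra$ and $\|P_+\bar Ra\|^2\le a^*Ha\le4m\|a\|^2$. The Cauchy–Schwarz inequality gives

$$\tfrac12\le(1+4m)\big(\|a\|^2+\|P_+\hat y\|^2\big).$$

The residual of $\hat y$ is $a-\zeta(G-\bar G)\hat y$, and $\|(G-\bar G)\hat y\|=\|P_+\hat y\|$. By Lemma 3, the inner product of $a$ with $(G-\bar G)\hat y$ has second moment $O(1/m)\|a\|^2\|P_+\hat y\|^2$. With conditional probability $1-o(1)$, the squared residual is therefore at least $\frac12(\|a\|^2+\|P_+\hat y\|^2)\ge1/(20m)$. □

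### 4.2 Images that encode linear equations

Let $\ell$ be a large power of two. A *planar system* has its nodes at those pixels of $\ell\mathbb Z^2$ that are at distance at least $2\ell$ from the boundary. Each node carries a bounded number of real variables and takes part in a bounded number of equations. The equations have three forms:

* $z=z'$, for variables at the same node or at horizontally or vertically adjacent nodes;
* $z+z''=2z'$, for variables at the same node;
* $z=t$, for a constant $t\in[-1,1]$.

**Proposition 2** *For the binomial blur of even order $p\ge6$ and every planar system, there are an image $b$ with $\|b\|_\infty\le\frac12+C\mu$ and a constant $F_0$ with the following properties. The constant in this bound on $b$ depends only on $p$ and $J$.*

(a) *The value of $b$ at a pixel depends only on the equations involving nodes within distance $3\ell$.*

(b) *Each variable can be read from an image $x$ by a fixed affine function of the pixels near its node. The residuals $\xi$ of the equations at these readings satisfy*
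$$\sum\min(\xi^2,1)\le C\ell^3\big(F(x)-F_0\big).$$

(c) *If the system has a solution with all values in $[-1,1]$, then some $x^\circ$ with $\|x^\circ\|_\infty\le1$ satisfies $F(x^\circ)-F_0\le CN\ell^{-2p-1}$.*

The power of $\ell$ in (b) does not grow with $p$. This is what makes the exponent in Corollary 1 tend to four.

**Turning the penalty into inequalities.** For an image $\delta$, put $u(X,Y)=(-1)^{X+Y}\delta(X,Y)$ and

$$f=(1-T_1)^p(1-T_2)^pu,$$

where $T_1,T_2$ are the unit shifts. Whenever its stencil lies in the image, a value of $f$ is $\pm4^p$ times a value of $A\delta$.

The coefficients $c=W\delta$ fall into finitely many bands. Each band is indexed by a lattice $(i,j)$ whose spacing is an even number $h$ of pixels. A *window* is a $(p+1)\times(p+1)$ array of consecutive coefficients in one band. Since $1-T$ divides $1-T^h$, for every window

$$\sum_{a,a'=0}^p(-1)^{a+a'}\binom pa\binom p{a'}c(i+a,j+a')\tag{8}$$

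is a bounded linear combination of values of $f$ whose stencils lie among the pixels of that window.

Multiply (8) by $(-1)^{i+j}4^{-p}$ and sum over all windows of all bands. We obtain an identity $\langle s,W\delta\rangle=\langle\pi,A\delta\rangle$, with $\|\pi\|_\infty\le C$ and $\|s\|_\infty\le1$. Except within a bounded distance of the boundary, $s(i,j)=(-1)^{i+j}$ in every band.

For coefficients $\bar c$ chosen below, put $\bar x=W^\top\bar c$ and $b=A\bar x+\frac\mu2\pi$. Expanding (1) gives, for a constant $F_0$,

$$F(x)-F_0=\|A(x-\bar x)\|^2+\mu\sum_i\omega_i,\qquad\omega_i=|(Wx)_i|-s_i(Wx)_i\ge0.\tag{9}$$

From now on $\delta=x-\bar x$. Where $s_i=\pm1$, the number $\omega_i$ is twice the violation of the inequality $s_i(\bar c_i+c_i)\ge0$.

A *cell* $(i,j)$ is the $2\times2$ set of pixels with corner $(2i,2j)$. On it consider

$$c^0=\tfrac12(1+T_1)(1+T_2)u,\quad c^1=\tfrac12(1-T_1)(1+T_2)u,$$
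$$c^2=\tfrac12(1+T_1)(1-T_2)u,\quad c^3=\tfrac12(1-T_1)(1-T_2)u .$$

The first three are the finest detail coefficients of $\delta$. The last is its finest scaling coefficient, which is a combination of the coefficients in the remaining bands.

**Wires.** Fix an odd integer $Q$ much larger than $p2^J$, and a large constant $K$. The *hub* of the node at pixel $\ell\nu$ is the square of cells $\ell\nu/2+[0,Q(K+1)]^2$. Its *tracks* are the rows and columns of cells with offsets $Q,2Q,\dots,KQ$. Consecutive tracks have opposite parities.

A *wire* is a segment of a track. Its *core* crosses one hub, or two adjacent hubs, and extends $Q$ cells further at both ends. Beyond each end is a *tail* of $\ell/8$ cells. Each track of a hub carries at most one wire. So wires meet only inside hubs, where a horizontal core crosses a vertical one.

There are three kinds of wire:

| Kind | Direction | Coefficients used on the core |
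|---|---|---|
| plain wire | either | $c^0$ |
| rod | horizontal | $c^0$ and $c^1$ |
| odd wire | vertical | $c^1$ |

Only plain wires cross two hubs. Every wire also uses all coefficients of the Haar blocks that meet its tails.

Choose a constant $\Lambda>0$ such that $\|c\|_\infty\le2\Lambda$ implies $\|W^\top c\|_\infty\le1$. Put $\eta=c_0/\ell$, where $c_0>0$ is a small constant. We set $\bar c_i=0$ for unused coefficients and $\bar c_i=\Lambda s_i$ for used ones, with two exceptions.

* At selected crossings, called *contacts*, we set $\bar c_i=0$ for the coefficient used by the vertical wire.
* To *anchor* a vertical plain wire at $t$, we set $\bar c^{\,0}=-2\eta t$ on two consecutive cells of the wire. These lie in the interior of a hub and are not crossings.

A *patch* is either a hub, or a square of side about $Q/2$ cells centered on a core between its two hubs. We call $\delta$ *exact* on a patch if, within $Q/4$ cells of the patch, $f=0$ and $s_i(\bar c_i+c_i)\ge0$ for all unused, contact and anchor coefficients.

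**Lemma 6** *If $\delta$ is exact on a patch, then on that patch $u$ is a sum of functions, one supported on each wire. A plain wire carries a constant. A rod carries a polynomial $h(X)$ of degree less than $p$, the same on both of its pixel rows. An odd wire carries constants $g$ and $-g$ on its two pixel columns.*

*Proof* No tail is near the patch. Near any of its coefficients, the used part of that band consists of at most one full row and one full column. So every unused coefficient lies in a window of unused coefficients. On this window all terms of (8) have the same sign, and their sum is zero. Hence all unused coefficients vanish on the patch, and so does $c^3$. In particular $u=0$ off the wires.

Choose $p$ pixel columns that carry no vertical wire. On each row, let $u'$ be the polynomial in $X$ of degree less than $p$ that agrees with $u$ on these columns. Put $u''=u-u'$. Since $f=0$, the function $(1-T_2)^pu''$ is a polynomial in $X$ of degree less than $p$. It has $p$ zeros, so it vanishes. Thus $u''$ is a polynomial in $Y$ of degree less than $p$ on each column.

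On rows without a horizontal wire, $u'=0$ and $u''=u$. Hence $u''$ vanishes on the columns without a vertical wire, and there $u'=u$. This splits $u$ into polynomials supported on the wires. Away from crossings, the unused coefficients vanish, which gives the stated relation between the two rows or columns of each wire. Except on a rod, it also forces the polynomial to take equal values at $2j$ and $2j+1$ for more than $p$ integers $j$. The polynomial is then constant. □

For a horizontal wire carrying $h$, define

$$\bar h(i)=-\tfrac12\big(h(2i)+h(2i+1)\big),\qquad\dot h(i)=\tfrac12\big(h(2i+1)-h(2i)\big).$$

The *value* of a horizontal plain wire is $\bar h$. The value of a vertical plain wire is its constant $v$. On an exact hub, a contact at cell $(i,j)$ imposes

$$(-1)^{i+j}\big(v-\bar h(i)\big)\ge0\qquad\text{or}\qquad(-1)^{i+j}\big(g-\dot h(i)\big)\ge0,\tag{10}$$

according as the vertical wire is plain or odd. An anchor imposes two opposite inequalities, and hence $v=\eta t$.

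**Lemma 7** *With a bounded number of additional wires and contacts in an exact hub, one can force two plain wires to have equal values, or three plain wires to have values in arithmetic progression. Conversely, values of size at most $\eta$ that satisfy the relation extend to the additional wires with equality at every contact. In this extension the rods carry affine functions, and all values in the hub are $O(\eta)$.*

*Proof* Take vertical plain wires $v,v'$ in an even and an odd column, and horizontal plain wires $\bar h,\bar h'$ in an even and an odd row. Put contacts at all four crossings. By (10),

$$v\ge\bar h\ge v'\ge\bar h'\ge v .$$

This ties any vertical plain wire to any horizontal one. Two parallel wires are tied through a perpendicular wire.

For progressions, take rods $h$ and $h'$ in an even and an odd row. Take columns $i_a=i_0+Qa$, $0\le a\le p$, with $i_0$ even, and put $i^*=Q(p+2)$. For each $a$, place

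* a plain wire $v_a$ in column $i_a$, in contact with $h$;
* a plain wire in column $i_a+i^*$, tied to $v_a$ and in contact with $h'$;
* an odd wire in column $i_a+2i^*$, in contact with both rods.

Then (10) gives

$$(-1)^a\bar h(i_a)\le(-1)^av_a\le(-1)^a\bar h'(i_a+i^*),\qquad(-1)^a(\dot h'-\dot h)(i_a+2i^*)\ge0 .$$

A polynomial of degree less than $p$ whose signs weakly alternate at $p+1$ equally spaced points is zero, because its $p$th difference vanishes. Hence $\bar h'(\cdot+i^*)=\bar h$, $v_a=\bar h(i_a)$ and $\dot h'=\dot h$.

The last identity says that $h'-h$ is constant. So $\bar h(\cdot+i^*)-\bar h$ is constant, and $\bar h$ is affine. We tie the three given wires to $v_0,v_1,v_2$.

Conversely, a progression determines an affine $\bar h$. Take $\bar h'=\bar h(\cdot-i^*)$, and give every odd wire the constant $\dot h=\dot h'$. □

*Proof of Proposition 2* Give each variable a vertical plain wire on a fixed track of its hub. Its reading is $c^0/(2\eta)$ at the cell where the wire enters the hub. Implement the equations within a node by anchors and Lemma 7. For an equation between adjacent nodes, use a plain wire that crosses both hubs, and tie it to the variable in each. Tracks for such wires are reserved according to the parity of the node. The drawing in a hub then depends only on the equations involving that node, which proves (a). The bound on $b$ follows from $\|\bar c\|_\infty\le\Lambda$.

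For (b), regard the numbers $\eta t$ as additional unknowns. Exactness on a patch then defines a polyhedral cone, and only finitely many different cones occur. Hoffman's bound [16] states that the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. So each of the linear identities derived above holds for an arbitrary image, with an error of at most $C(\sum|f|+\sum\omega_i)$. The sums run over a neighborhood of the patch.

An equation within a node uses one patch. An equation between nodes also uses the identities between $c^0$ at consecutive cells of a core, which involve $O(\ell)$ patches. In either case the Cauchy–Schwarz inequality gives

$$\eta^2\min(\xi^2,1)\le\min(\eta^2\xi^2,1)\le C\ell\sum f^2+C\sum\omega_i .$$

Over all equations, each pixel and each coefficient occurs a bounded number of times. Summing and using (9) proves (b).

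For (c), multiply the solution by $\eta$ and extend it to all wires by Lemma 7. Multiply the function on each wire by a cutoff that equals one on the core and vanishes at the ends of the tails. Choose it with $j$th derivative $O(\ell^{-j})$ for $j\le p$. Let $u$ be the sum of these functions, and put $x^\circ=\bar x+\delta$.

The unused coefficients of $\delta$ vanish, and $\bar c_i+c_i=0$ at contacts and anchors. Every other coefficient satisfies $|c_i|\le C\eta\ell\le\Lambda$. Therefore $\omega=0$ and $\|x^\circ\|_\infty\le1$.

Before the cutoff, each wire function is affine along the wire. Its $p$th difference along the wire is thus $O(\ell^{-p})$, and is supported on $O(\ell)$ pixels. There are $O(N/\ell^2)$ wires, and these supports have bounded overlap. By (9), $F(x^\circ)-F_0\le CN\ell^{-2p-1}$. □

### 4.3 Proof of Theorem 2

Let $\ell$ be a power of two within a factor two of $S^{2/p}\log^{C_1}S$, where $C_1$ is chosen at the end. Put $m=\lfloor cS/(\ell\log S)\rfloor$. In Proposition 1 take $e=(e_0,0)$, with $e_0=m^{-1/2}(1,\dots,1)$.

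**Laying out the system.** With $y=(w_0,w_q)$, the equation $(I-\zeta G)y=e$ is equivalent to

$$w_t=\zeta_tM_tw_{t-1}\quad(1\le t\le2q),\qquad w_0=e_0+w_{2q},\tag{11}$$

where $\zeta_q=\zeta_{2q}=\zeta$ and all other $\zeta_t$ equal one. View $\zeta_tM_t$ as a real matrix of order $2m$. Round its entries to numbers of the form $\sum_{j=1}^{d}\pm2^{-j}$, with $d=\lceil40\log_2m\rceil$, and call the result $\tilde M_t$. Let $\tilde G$ be the corresponding approximation of $\zeta G$. Then $\|\tilde G-\zeta G\|\le m^{-30}$ and $\|(I-\tilde G)^{-1}\|\le3m$.

Midpoints and the constant zero express negation and addition. Multiplication of $z$ by a rounded entry is expressed by $z_{d+1}=0$ and $z_j=(z_{j+1}\pm z)/2$. Thus a multiplication followed by an addition takes $O(\log m)$ nodes. Its error is at most a constant times the sum of the absolute residuals of its equations.

We place stage $t$ of (11) in the middle of one $S\times S$ square, as a systolic array [18] of $2m\times2m$ such units. Coordinate $j$ of $w_{t-1}$ is copied along row $j$. Column $i$ accumulates coordinate $i$ of $w_t$. The result is copied back to the diagonal, and then along row $i$ to the next array.

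A *ring* consists of $2q$ consecutive squares in a row, together with copy paths that return $w_{2q}$ to the first square. We divide the source $e_0$ by $\log m$. Each node carries a bounded number of variables and equations.

The equations that depend on $M_t$ lie more than $4\ell$ inside square $t$. By Proposition 2(a), the data in that square depend on no other matrix. We fill the image, apart from its outermost squares, with at least $cN/(qS^2)$ disjoint rings.

**Stability.** Let $\Xi$ be the sum of the squared residuals in one ring, for arbitrary values of its variables. In stage $t$, let $\epsilon_i$ be the vector of errors made in copying $w_{t-1}$ into column $i$. Its effect on $w_t$ is $\tilde M_t\epsilon_i$ with some coordinates set to zero, and so has norm at most $2\|\epsilon_i\|$.

Every other error affects just one coordinate of one relation in (11), and each coordinate receives $O(qm\log m)$ of them. Products of consecutive $\tilde M_t$ have norm at most two. By the Cauchy–Schwarz inequality, $y=(w_0,w_q)\log m$ satisfies

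$$\|(I-\tilde G)y-e\|^2\le m\,\Xi\log^{C_2}m\tag{12}$$

for an absolute constant $C_2$.

**Bounded solutions.** Call the matrices of a ring *good* if its planar system has a solution with values in $[-1,1]$. We claim that this has probability at least $0.9$.

Let $R=(I-\zeta G)^{-1}$. Phase invariance gives $\mathbb ER=I$, and $R+R^*-I=R^*R/m$. Hence $\mathbb E\|Re\|^2=m$. With probability at least $0.99$, all the vectors $w_t$ in (11) have norm at most $10\sqrt m$.

A row of partial sums in stage $t$ has the form $\sigma=\zeta_tM_tPw_{t-1}$, where $P$ is a real coordinate projection. Replace $(M_t,M_{t+1})$ by $(OM_t,M_{t+1}O^*)$, with cyclic indices, where $O$ is a uniform unitary matrix that fixes $e_0$. This preserves the joint law and replaces $\sigma$ by $O\sigma$. By concentration on the sphere, each coordinate of $\sigma$ is at most $C\|\sigma\|\sqrt{\log m/m}$ in absolute value, except with probability $m^{-10}$.

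A union bound shows that all partial sums, and hence all variables, are $O(\sqrt{\log m})$. Rounding changes them by $o(1)$. Division by $\log m$ proves the claim.

**The error in one ring.** Fix the matrices of all rings but one, and let the matrices of that ring be independent and uniform. The bits written outside the ring are functions of the board and the coins, and can be omitted. A restoration protocol with traffic $\tau$ becomes a protocol among $2q$ agents with at most $2q\tau$ bits.

At its end, agents $1$ and $q+1$ read $w_0$ and $w_q$ from $\hat x$. They publish the entries of $y$, clipped to size $m^2$ and rounded to $O(\log m)$ bits. Call the result $\hat y$. For a large enough $C$ in the theorem, the total is at most $m^2/\log^9m$ bits.

Put $\Xi_0=1/(100m^2\log^{C_2}m)$. If $\Xi\le\Xi_0$, then (12) gives $\|y\|\le6m$, and

$$\|(I-\zeta G)\hat y-e\|^2<\frac1{20m}.$$

By Proposition 1 this has probability at most $0.1$. Conditionally on the matrices being good, $\Xi>\Xi_0$ therefore has probability at least $0.8$.

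**Summing over the rings.** Draw the rings independently, each conditioned to be good. In each ring, $\sum\min(\xi^2,1)\ge\min(\Xi,1)$. Proposition 2(b) and $m\le S/\ell$ give

$$\mathbb E\big(F(\hat x)-F_0\big)\ge\frac{cN\,\Xi_0}{\ell^3qS^2}\ge\frac{N}{\ell S^4\log^{C_3}S},$$

where $C_3$ does not depend on $C_1$.

By Proposition 2(c), every instance in this distribution has an $x^\circ$ with $\|x^\circ\|_\infty\le1$ and $F(x^\circ)-F_0\le CN\ell^{-2p-1}$. Since $\ell^{2p}\ge cS^4\log^{2pC_1}S$, this is at most half of the preceding lower bound when $C_1$ is large. Subtracting, and choosing an instance that is at least as bad as the average, proves the theorem. □

## 5 Conclusions

We studied algorithms for wavelet deblurring that move no more information than a multigrid cycle, up to logarithmic factors. In the worst case over finitely supported blurs, their best convergence exponent is four. Coarse models cannot provide a linear rate that is uniform in the resolution, even if they adapt to the data. On the other hand, information transfer alone does not confine multilevel algorithms to the $O(1/k^2)$ rate of FISTA.

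Three questions remain. We do not know whether the rate of Algorithm 1 can be achieved with nearly linear arithmetic per iteration. Our lower bound uses zeros of high order in the symbol of the blur, so it does not cover blurs with only simple zeros, such as the box blur. Finally, the hard images are highly structured, and the bound does not conflict with the speedups observed on natural images in [23]. It shows that a proof of multigrid efficiency for such algorithms must use an assumption on the image or on the blur.
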